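# THE ARITHMETIC COST OF MONTE CARLO INTEGRATION ON THE CLASSICAL COMPACT GROUPS

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper counts the operations needed for Monte Carlo integration on $SO(n)$, $SU(n)$ and $Sp(n)$. The model is exact real computation, with arbitrary smooth operations of two arguments and free branching. The main result is a sharp relation between cost and dimension. Up to a factor $n^{o(1)}$, generating orthonormal vectors in $\mathbb R^n$ whose joint law has dimension at least $6kn$ is at least as expensive as multiplying a $k\times n$ by an $n\times k$ matrix, however singular or structured that law may be. It is then shown that integrating all smooth functions bounded by $1$, with precision $\epsilon\le 1/16$ and probability of error $\delta\le 1/16$, takes $n^{\omega+o(1)}+\Theta(n^2\epsilon^{-2}\log(1/\delta))$ operations. Here $\omega$ is the exponent of matrix multiplication, and an evaluation of the integrand counts as one operation. One path of a sparse random walk attains this count. Finally, the cost of generating a uniformly distributed real symmetric matrix with any prescribed spectrum is found up to a factor $n^{o(1)}$.

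*Keywords:* Monte Carlo; Compact Lie group; Haar measure; Matrix multiplication; Tensor rank

2020 Mathematics Subject Classification: Primary 65C05; Secondary 68Q17, 60B15

## 1. Introduction

### 1.1. Independent samples and single paths

This paper is concerned with the number of operations it takes to evaluate $\bar f=\int_G f\,d\mu$, where $G$ is a classical compact group of $n\times n$ matrices and $\mu$ is its Haar probability measure.

The usual method averages $f$ over independent samples from $\mu$. These are obtained by orthonormalising Gaussian vectors or by multiplying random reflections [1, 2, 3]. With conventional linear algebra, each sample takes of the order of $n^3$ operations. Quadratic cost is achievable if one only wants a factored form of the matrix [1] or its eigenvalues [4].

A second method averages $f$ along one path of an ergodic process. Said and Manton [5] argued that independence is more than integration requires. They proposed a Brownian process driven by $q\le\dim G$ vector fields and simulated by products of matrix exponentials. They left aside the count of operations, and hence the comparison between the two methods.

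Much is known about convergence rates. The spectral gap of Kac's walk has been computed exactly [6, 7], and walks whose gap does not depend on $n$ were recently obtained in [8, 9]. Optimal weighting of independent samples is studied in [10, 11]. Such results count steps or function values. They do not say how cheaply an arbitrary algorithm can produce the points at which $f$ is evaluated.

That question is answered here in the model of exact real computation described in 1.2. The answer involves the exponent $\omega$ of matrix multiplication. One has $2\le\omega<2.38$, see [12], and the recent preprint [13] gives $\omega\le 9/4$. There are three main results.

The first, Proposition 4, applies to every way of generating orthonormal vectors in $\mathbb R^n$. If their joint law has dimension at least $6kn$, then the cost is, up to a factor $n^{o(1)}$, at least that of multiplying a $k\times n$ by an $n\times k$ matrix. The bound adds up over repeated samples, and the Gram–Schmidt procedure attains it for every $k$. No density is assumed. In particular, no structured family of orthogonal matrices with $n^{2-o(1)}$ independent parameters can be generated in fewer than $n^{\omega-o(1)}$ operations.

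The second, Proposition 8, is the operation count for integration. For smooth integrands bounded by $1$, precision $\epsilon\le1/16$ and probability of error $\delta\le 1/16$, the best algorithm uses

$$n^{\omega+o(1)}+\Theta\big(n^2\epsilon^{-2}\log(1/\delta)\big)\tag{1}$$

operations. Thus the price of a matrix product has to be paid once, and only once. Independent sampling pays it for every sample. So does exact simulation of the Brownian processes of [5], and so does their exponential scheme whenever $q$ is of order $n^2$.

The third, Proposition 9, concerns real symmetric matrices with prescribed eigenvalues. If the largest multiplicity is $n-k$, a uniformly distributed sample costs as much as the product of an $n\times k$ and a $k\times n$ matrix, again up to a factor $n^{o(1)}$.

Several problems of linear algebra are known to be as hard as matrix multiplication, among them the determinant [14] and the computation of an orthogonal basis for a given quadratic form [15]. These results concern prescribed relations between input and output, whereas a sampler may use its random numbers in any way. The present proofs borrow Strassen's idea of truncating the Taylor expansion of a computation [16]. Singular laws then lead to matrix products restricted to an arbitrary real linear space. Schönhage [17] treated spaces defined by patterns of zeros. The general case is reduced to such a pattern by a maximal rank argument which goes back to Flanders [18].

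### 1.2. Algorithms, dimension and tensor rank

This paragraph fixes the model of computation and recalls the facts needed about matrix multiplication.

An *algorithm* works on countably many real registers, initially zero. It has a countable set of instructions. Apart from halting, these are of two kinds.

**(A1)** Write into a specified register a new independent random number, uniform on $(0,1)$.

**(A2)** Write into a specified register the value $\varphi(y_1,y_2)$. Here $y_1,y_2$ are the contents of two specified registers, and $\varphi$ is a specified $C^\infty$ function on an open subset of $\mathbb R^2$, which must contain $(y_1,y_2)$.

Each execution of (A1) or (A2) is one *operation*. It is *nonlinear* if it is of type (A2) and $\varphi$ is not affine. The next instruction may be any Borel function of the earlier instructions and their results, and this choice is free of charge. The output is read from fixed registers.

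The model covers real constants, arithmetic, elementary functions, Gaussian variables, integer parts and rejection methods. The algorithm may depend in any way on the parameters of the problem. This generosity only strengthens the lower bounds. The upper bounds use nothing beyond random numbers, arithmetic, elementary functions and comparisons.

A compact subset of a Euclidean space has upper box dimension at most $D$ if, for each $\eta>0$, it can be covered by $O(t^{-D-\eta})$ balls of radius $t$ as $t\downarrow0$. The *dimension* of a finite measure $\nu$ is the infimum $\dim\nu$ of those $D$ for which $\nu$ is carried by countably many such sets. If $\nu$ has a nonzero absolutely continuous part on a $D$-dimensional submanifold, then $\dim\nu\ge D$.

The *rank* $R$ of a bilinear map is the least $r$ for which it can be written $\sum_{i=1}^r a_i(u)b_i(v)w_i$, with linear forms $a_i,b_i$ and vectors $w_i$. The rank of a trilinear form is defined likewise. Composition with linear maps does not increase rank. Let $\langle a,b,c\rangle$ denote multiplication of an $a\times b$ by a $b\times c$ matrix. It has the same rank as the corresponding form $\operatorname{tr}(XYZ)$. Put

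$$\mathsf M(a,b,c)=\lim_{j\to\infty}R\big(\langle a^j,b^j,c^j\rangle\big)^{1/j}.$$

The following facts are standard, see [12, Chapter 15] and [17, 19, 20].

**(M1)** $\mathsf M$ is symmetric and nondecreasing, and $\mathsf M(ta,b,c)\le t\,\mathsf M(a,b,c)$ for integers $t\ge 1$. Moreover, $\mathsf M(n,n,n)=n^\omega$ and $\mathsf M(a,b,c)\ge(abc)^{\omega/3}$.

**(M2)** For $\eta>0$ and $a,b,c\le n$, the product $\langle a,b,c\rangle$ can be computed in at most $C_\eta n^\eta\,\mathsf M(a,b,c)$ arithmetic operations.

**(M3)** If the direct sum of $N$ copies of $\langle a,b,c\rangle$ is a limit of bilinear maps of rank at most $r$, then $r\ge N\,\mathsf M(a,b,c)$.

The last is the rectangular form of Schönhage's asymptotic sum inequality. Throughout, $C_\eta$ denotes a constant depending only on $\eta$.

## 2. The local structure of an algorithm

An algorithm with few nonlinear operations has derivatives of small rank. Proposition 2 turns this into a restriction on any set which contains its output. Proposition 1 supplies the link with dimension. It is a weak form of Yomdin's quantitative Sard theorem [21], and a short proof is included.

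Both propositions use the following remark. *If a smooth function vanishes on a measurable set $E$, then all its derivatives vanish at every Lebesgue density point of $E$.* Otherwise, the first nonzero Taylor term would dominate near the vertex of some open cone based at that point, and $E$ would miss this part of the cone.

**Proposition 1.** *Let $F$ be a smooth map from an open set $U\subset\mathbb R^m$ to $\mathbb R^\ell$, and let $Z$ be the set where its derivative $F'$ has rank $D$. Up to a Lebesgue null set, $Z$ is a countable union of compact sets whose images under $F$ have upper box dimension at most $D$.*

*Proof.* Near a point of $Z$, take $D$ components of $F$ with independent differentials and complete them to a system of coordinates $(u,w)\in\mathbb R^D\times\mathbb R^{m-D}$. On a closed cube in these coordinates, after reordering components, $F(u,w)=(u,g(u,w))$. Moreover, $\partial_wg=0$ on $Z$.

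Let $Z_0\subset Z$ be a compact set of density points of $Z$ inside this cube. All derivatives of $\partial_wg$ vanish on $Z_0$. By Taylor's formula, for each integer $L\ge1$,

$$|F(u',w')-F(u,w)|\le C_L\big(|u'-u|+|w'-w|^L\big)$$

whenever $(u,w)\in Z_0$ and $(u',w')$ lies in the cube.

Divide the cube into $O(t^{-D-m/L})$ boxes, with sides at most $t$ in the $u$ directions and $t^{1/L}$ in the $w$ directions. Each box which meets $Z_0$ has an image of diameter $O(t)$. Since $L$ is arbitrary, $F(Z_0)$ has upper box dimension at most $D$. Countably many such sets $Z_0$ cover almost all of $Z$. ∎

Given an algorithm with output in $\mathbb R^\ell$ and a Borel set $\mathcal X\subset\mathbb R^\ell$, define a measure by

$$\nu_s(A)=\mathbb P\big(\text{it halts after at most } s \text{ nonlinear operations, with output in } A\cap\mathcal X\big).\tag{2}$$

**Proposition 2.** *Assume $\dim\nu_s\ge D$ for an integer $D\ge1$. There exist $x\in\mathcal X$ and a linear space $S\subset\mathbb R^\ell$, of dimension at least $D$, with the following properties. For every smooth vector valued function $\rho$, defined near $x$ and vanishing on $\mathcal X$,*

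*(i) $\rho'(x)$ vanishes on $S$;*

*(ii) the restriction of $\rho''(x)$ to $S\times S$ has rank at most $2s$;*

*(iii) if $\rho$ is real valued, the restriction of $\rho'''(x)$ to $S\times S\times S$ has rank at most $10s$.*

*Proof.* There are countably many finite sequences of instructions which end by halting and contain at most $s$ nonlinear operations. Consider one which draws $m$ random numbers. It defines a smooth output map $F$ on the open subset of $(0,1)^m$ where its operations are defined. Let $E$ be the Borel set of draws for which the algorithm follows this sequence and its output lies in $\mathcal X$. Then $\nu_s$ is the sum, over all sequences, of the images under $F$ of Lebesgue measure on $E$.

If $F'$ had rank at most $D-1$ almost everywhere on $E$ for every sequence, Proposition 1 would give $\dim\nu_s\le D-1$. Hence, for some sequence, there is a density point $z\in E$ where $F'$ has rank at least $D$. Put $x=F(z)$ and let $S$ be the range of $F'(z)$. Since $\rho\circ F$ vanishes on $E$ near $z$, all its derivatives vanish at $z$. This gives (i).

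Regard each intermediate result as a function of the draws, and take derivatives at $z$. For an operation $y=\varphi(y_1,y_2)$, with subscripts on $\varphi$ denoting partial derivatives,

$$y''(u,v)=\sum_{a,b}\varphi_{ab}\,y_a'(u)y_b'(v)+\sum_a\varphi_a\,y_a''(u,v),\tag{3}$$

$$\begin{aligned}y'''(u,v,w)={}&\sum_{a,b,c}\varphi_{abc}\,y_a'(u)y_b'(v)y_c'(w)+\sum_a\varphi_a\,y_a'''(u,v,w)\\&+\sum_{a,b}\varphi_{ab}\big[y_a''(u,v)y_b'(w)+y_a''(u,w)y_b'(v)+y_a''(v,w)y_b'(u)\big].\end{aligned}\tag{4}$$

The first sum in (3) is a sum of two forms of rank at most one, and it vanishes if $\varphi$ is affine. Collect these forms over all nonlinear operations and call them $B_i$, where $i\le 2s$. By induction, every $y''$ is a linear combination of the $B_i$.

The first sum in (4) has rank at most four. Let $\mathcal T$ be the vector space spanned by these sums, one for each nonlinear operation, together with all forms

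$$B_i(u,v)\lambda(w)+B_i(u,w)\lambda(v)+B_i(v,w)\lambda(u),$$

where $\lambda$ is linear. Grouping terms with the same $i$ shows that each element of $\mathcal T$ has rank at most $4s+6s$. By induction, every $y'''$ belongs to $\mathcal T$.

Now apply (3) and (4) with $\rho$ in place of $\varphi$ and the components of $F$ in place of the $y_a$. The left hand sides vanish. Therefore each component of $\rho''(F'u,F'v)$ is a linear combination of the $B_i$, and $\rho'''(F'u,F'v,F'w)$ belongs to $\mathcal T$. Composing with a linear right inverse of $F'(z)$ on $S$ gives (ii) and (iii). ∎

## 3. Dimension and cost

### 3.1. Gram matrices on a linear space

For matrices with orthonormal columns, the natural choice in Proposition 2 is $\rho(Q)=Q^TQ-I$. Its second derivative is $(A,B)\mapsto A^TB+B^TA$. The difficulty is that nothing is known about $S$ except its dimension. It may be a small part of the tangent space, and need not contain any block of freely varying entries. Proposition 3 shows that such blocks always appear in a limit.

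**Proposition 3.** *Let $k\ge1$ be an integer. Let $S$ be a linear space of $N$-tuples $A=(A_1,\dots,A_N)$ of real $n\times p$ matrices, with $\dim S\ge 6Nkn$. The bilinear map*

$$\Gamma(A,B)=\big(A_i^TB_i+B_i^TA_i\big)_{1\le i\le N},\qquad A,B\in S,\tag{5}$$

*has rank at least $N\,\mathsf M(k,n,k)$.*

*Proof.* The first step is to filter $S$. Put $S_1=S$. As long as $S_j\neq0$, let $i(j)$ be the least $i$ such that $A_i\ne0$ for some $A\in S_j$. Choose $x_j\in\mathbb R^p$ to maximise the dimension of $\{A_{i(j)}x_j:A\in S_j\}$. Define

$$L_jA=A_{i(j)}x_j,\qquad V_j=L_jS_j\subset\mathbb R^n,\qquad S_{j+1}=S_j\cap\ker L_j.$$

The construction terminates, $i(j)$ is nondecreasing, and $\sum_j\dim V_j=\dim S$. Furthermore,

$$V_{j+1}\subset V_j\quad\text{whenever } i(j+1)=i(j).\tag{6}$$

To see this, write $i=i(j)$ and choose $B^1,\dots,B^v\in S_j$ so that the vectors $B^a_ix_j$ form a basis of $V_j$. Suppose $A\in S_{j+1}$ and $A_iy\notin V_j$ for some $y$. For small $t\ne0$, the $v+1$ vectors $B_i^a(x_j+ty)$ and $t^{-1}A_i(x_j+ty)=A_iy$ are linearly independent. This contradicts the choice of $x_j$.

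The second step is to pass to a limit. Let $R_j:V_j\to S_j$ be a linear right inverse of $L_j$. Note that $L_lR_j=0$ for $l<j$. For $a=(a_j)\in\bigoplus_jV_j$ and $t>0$, put $A^t(a)=\sum_jt^{-j}R_ja_j$. Then

$$t^lL_lA^t(a)=\sum_{j\le l}t^{l-j}L_lR_ja_j\longrightarrow a_l\qquad\text{as }t\downarrow0.$$

Consequently, if $i(l)=i(l')=i$,

$$t^{l+l'}\,x_l^T\,\Gamma_i\big(A^t(a),A^t(b)\big)\,x_{l'}\longrightarrow a_l^Tb_{l'}+b_l^Ta_{l'}.\tag{7}$$

Thus the bilinear map formed by all the right hand sides of (7) is a limit of maps of rank at most $R(\Gamma)$. The same is true of any composition of it with linear maps.

The last step extracts matrix products. For each $i$, divide the indices $j$ with $i(j)=i$ into consecutive groups of $2k$, the last of which may be incomplete. For a complete group $g$, let $V^g$ be its last space and $v_g=\dim V^g$. By (6), $V^g$ is contained in every space of its group and contains every space of the following group. The first group for each $i$ has total dimension at most $2kn$. It follows that

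$$\dim S\le2Nkn+2k\sum_gv_g,\qquad\text{so that}\qquad\sum_gv_g\ge2Nn.\tag{8}$$

In each complete group, let $a_l$ range over $V^g$ for the first $k$ indices, and let $b_{l'}$ range over $V^g$ for the last $k$ indices. Set all other components of $a$ and $b$ to zero. For such $l,l'$ in the same group, the right hand side of (7) is $a_l^Tb_{l'}$. In orthonormal bases of the spaces $V^g$, these outputs form the direct sum of the products $\langle k,v_g,k\rangle$.

Adding the outputs of several summands gives $\langle k,\sum v_g,k\rangle$. Collect summands until their $v_g$ total at least $n$, then start a new collection. Since $v_g\le n$, each collection has total less than $2n$. By (8), at least $N$ collections are completed. Setting surplus variables to zero leaves the direct sum of $N$ copies of $\langle k,n,k\rangle$, and (M3) concludes the proof. ∎

The orthonormal bases exist because the spaces are real, and this is essential. The complex orthogonal group contains an affine space of complex dimension about $n^2/8$, on which one can sample without any nonlinear operation. The next result therefore depends on working with the compact group.

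### 3.2. The cost of random orthonormal vectors

Let $\mathcal V(n,p)$ be the manifold of real $n\times p$ matrices with orthonormal columns. Its dimension is $np-p(p+1)/2$, which never exceeds $n(n-1)/2$. Hence a law of dimension $6kn$ on some $\mathcal V(n,p)$ can only exist if $12k+1\le n$. Proposition 4 finds the least possible cost throughout this range.

**Proposition 4.** *Let $k,N\ge1$ be integers.*

*(i) Consider any algorithm, and take $\mathcal X=\mathcal V(n,p)^N$ in (2), with any $p\le n$. If $\dim\nu_s\ge6Nkn$, then*

$$s\ \ge\ \tfrac12N\,\mathsf M(k,n,k)\ \ge\ \tfrac12N(k^2n)^{\omega/3}.\tag{9}$$

*(ii) If $p=12k+1\le n$, the uniform law on $\mathcal V(n,p)^N$ has dimension at least $6Nkn$. For every $\eta>0$, it can be generated in at most $C_\eta n^\eta N\,\mathsf M(k,n,k)$ operations.*

*Proof.* For (i), apply Proposition 2 to $\rho(Q)=(Q_i^TQ_i-I)_{i\le N}$. It gives a space $S$ of dimension at least $6Nkn$ on which (5) has rank at most $2s$. Proposition 3 and (M1) give (9).

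For (ii), the dimension of $\mathcal V(n,p)$ is at least $n(p-1)/2=6kn$. To generate one sample, for any $p\le n$, draw an $n\times p$ standard Gaussian matrix $Z$ and compute

$$Z^TZ=L^TL,\qquad Q=ZL^{-1},\tag{10}$$

where $L$ is the upper triangular Cholesky factor. Replacing $Z$ by $UZ$, with $U$ orthogonal, replaces $Q$ by $UQ$. Thus $Q$ is uniformly distributed. The usual recursion on $2\times2$ blocks computes $L$ and $L^{-1}$ in $C_\eta p^{\omega+\eta}$ operations. The remaining work consists of the products $\langle p,n,p\rangle$ and $\langle n,p,p\rangle$. By (M1) and (M2), the total is at most $C_\eta n^\eta\mathsf M(p,n,p)$. For $p=12k+1$, one has $\mathsf M(p,n,p)\le169\,\mathsf M(k,n,k)$. ∎

Suppose the law of the output gives no mass to compact sets of upper box dimension less than $6Nkn$. Then (i) shows that $\nu_s=0$ whenever (9) fails. The lower bound then holds on almost every run, so rejection methods cannot reduce the average cost.

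This applies to the methods of [5]. Let $G\subset O(n)$ be a compact connected group of dimension $d$, and let $X_1,\dots,X_q$ be linearly independent elements of its Lie algebra. The exponential scheme is

$$W_j=W_{j-1}\exp\Big(\sum_{i=1}^q\xi_j^iX_i\Big),\qquad 1\le j\le N,\tag{11}$$

where $W_0$ is fixed and the $\xi_j$ are independent nondegenerate Gaussian vectors. The map $(\xi_j)\mapsto(W_j)$ is analytic. It is an immersion at the origin, hence almost everywhere. Therefore (9) holds with $k=\lfloor q/6n\rfloor$, provided $q\ge6n$. This is so for every choice of the $X_i$ and every algorithm which produces the law of (11).

Independent Haar samples have a joint density on $G^N$. So do the values at $N$ distinct positive times of a Brownian process satisfying Hörmander's condition. In both cases (9) holds with $k=\lfloor d/6n\rfloor$, provided $d\ge 6n$. Since $SU(n)\subset O(2n)$ and $Sp(n)\subset O(4n)$, the cost is at least a constant times $Nn^\omega$ on all three classical groups, for large $n$.

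## 4. The cost of integration

In this section, $n\ge3$ and $G$ is $SO(n)$, $SU(n)$ or $Sp(n)$. These consist of $n\times n$ real, complex or quaternionic matrices, and accordingly $\beta=1,2$ or $4$. The dimension $d$ of $G$ is at least $\beta n(n-1)/2$.

An *integrand* is a smooth real function $f$ on the whole matrix space, with $|f|\le1$. Evaluation outside $G$ is allowed, so as to include methods such as the Euler scheme of [5]. Algorithms now have one more kind of operation. It evaluates $f$ at the matrix held in a fixed array of registers and writes the result into a specified register. The array keeps its contents between evaluations, so an algorithm pays only for the entries which it changes.

Let $s(G,\epsilon,\delta)$ be the least $s$ for which some algorithm, using at most $s$ operations, returns for every integrand a number within $\epsilon$ of $\bar f$ with probability at least $1-\delta$. Proposition 5 leads to an upper bound on this quantity. Propositions 6 and 7 give two lower bounds, and Proposition 8 combines the three.

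### 4.1. A sparse exponential walk

Proposition 4 suggests using steps with few random parameters. The following walk uses $O(n)$ of them.

Let $K=SO(n)\subset G$, and let $T$ be the subgroup of diagonal matrices in $G$. For a pair $e=\{i,j\}$, let $X_e$ be the standard generator of rotations in the $(i,j)$ plane. With probability $1/2$, a step $Z$ is uniform on $T$. Otherwise, choose uniformly a set $\pi$ of $\lfloor n/2\rfloor$ disjoint pairs, and put

$$Z=\exp\Big(\sum_{e\in\pi}\theta_eX_e\Big),\tag{12}$$

with independent angles uniform on $(0,2\pi)$. Step (12) is the parallel Kac walk, considered in [22]. Drawing $Z$ and multiplying a matrix by it take $O(n^2)$ operations.

Gaps independent of $n$ are proved for other walks in [8, 9]. For the present one, such a gap follows quickly from a theorem of Maslen [6], see also [7]. On $L^2(\mu)$, let $P_e$ average over right translations by $\exp(\theta X_e)$, and let $Q_e=I-P_e$. Let $P_K$ and $P_T$ be the corresponding averages over $K$ and $T$. All these operators are orthogonal projections. Maslen's theorem states that Kac's walk on $SO(n)$ has spectral gap $(n+2)/(2n(n-1))$. Decomposing $L^2(\mu)$ into irreducible representations of $K$, this gives

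$$\sum_eQ_e\ \ge\ \frac{n+2}{4}\,(I-P_K).\tag{13}$$

**Proposition 5.** *The transition operator $P$ of the walk $W_j=W_{j-1}Z_j$ has norm at most $1-1/6200$ on functions of mean zero in $L^2(\mu)$.*

*Proof.* Let $P_\pi=\prod_{e\in\pi}P_e$. Then $P=\frac12\mathbb EP_\pi+\frac12P_T$ is an average of orthogonal projections, so $0\le P\le I$. It is enough to bound $I-P$ from below.

Let $m$ be the odd number among $n-1$ and $n$. A given pair belongs to $\pi$ with probability $1/m$. Two given disjoint pairs both do so with probability $1/(m(m-2))\le3/m^2$. Put

$$J_\pi=\sum_{e\in\pi}Q_e,\qquad H=\mathbb EJ_\pi=\frac1m\sum_eQ_e.$$

Each pair meets $2(n-2)\le2m$ other pairs, and $Q_eQ_{e'}+Q_{e'}Q_e\ge-Q_e-Q_{e'}$. Expanding $H^2$ therefore gives

$$\frac1{m^2}\sum_{e\cap e'=\emptyset}Q_eQ_{e'}\le H^2+2H,$$

where the sum is over ordered couples. Hence $\mathbb EJ_\pi^2\le7H+3H^2$. On the range of $I-P_K$, inequality (13) gives $H\ge1/4$, so that $\mathbb EJ_\pi^2\le31H^2$ there.

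For $h$ in this range, let $u=H^{-1}h$. Since $P_\pi J_\pi=0$, the Cauchy–Schwarz inequality yields

$$\|h\|^2=\mathbb E\langle(I-P_\pi)h,J_\pi u\rangle\le\big(\mathbb E\|(I-P_\pi)h\|^2\big)^{1/2}\sqrt{31}\,\|h\|.$$

Now take any $h$ of mean zero, and put $a=\|h-P_Kh\|$ and $b=\|h-P_Th\|$. Each $P_\pi$ fixes $P_Kh$, so the last inequality shows

$$\langle h,(I-P)h\rangle\ge\frac{a^2}{62}+\frac{b^2}2.\tag{14}$$

The Cartan decompositions [23, Chapter V] of the symmetric pairs $(SU(n),SO(n))$ and $(Sp(n),U(n))$ give $SU(n)=KTK$ and $Sp(n)=U(n)\,T\,U(n)$, where $T$ is the respective diagonal subgroup. In all three cases, it follows that $G=KTKTKTK$. Right translation by an element of $K$ moves $h$ by at most $2a$, and by an element of $T$ by at most $2b$. Any right translation thus moves $h$ by at most $8a+6b$. The average of all translates is zero, so

$$\|h\|^2\le(8a+6b)^2\le100(a^2+b^2).$$

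Together with (14), this proves the proposition. ∎

### 4.2. Lower bounds for arbitrary algorithms

The first lower bound says that the cost of one matrix product cannot be avoided, even for integrands with many bounded Sobolev derivatives. For this, it would not suffice to know that cheap algorithms have singular laws, since a singular law can integrate such functions accurately. What is needed is the large codimension given by Proposition 4.

**Proposition 6.** *Let $0<\theta<1$ and assume $k=\lfloor\theta d/6\beta n\rfloor\ge1$. Consider the integrands whose partial derivatives of orders $1\le j<(1-\theta)d/2$ have norm at most $1$ in $L^2(\mu)$. If an algorithm using at most $s$ operations integrates each of them with precision $1/2$ and probability of error at most $1/4$, then*

$$s\ge\tfrac12(k^2\beta n)^{\omega/3}.\tag{15}$$

*Proof.* Assume (15) fails, and run the algorithm on the integrand $0$. Evaluations then only write a constant, so Proposition 4 applies to the contents of the array after any given number of operations. Here $G$ is identified with a subgroup of $O(\beta n)$, which involves only linear operations. On the event that the array holds an element of $G$, its law has dimension less than $6k\beta n\le\theta d$.

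It is therefore possible to choose a compact set $\mathcal K\subset G$ of upper box dimension less than $\theta d$, and a compact set $\mathcal K'$ disjoint from $G$, such that with probability at least $3/4$ all evaluations take place in $\mathcal K\cup\mathcal K'$.

Let $\chi_t$ be the indicator of the $2t$-neighbourhood of $\mathcal K$ in the matrix space, convolved with a mollifier of radius $t$. It equals $1$ on $\mathcal K$, its derivatives of order $j$ are $O(t^{-j})$, and its support has Haar measure $O(t^{(1-\theta)d})$. As $t\downarrow0$, it tends to zero in $L^2(\mu)$, together with its derivatives of order less than $(1-\theta)d/2$.

Let $\psi$ be smooth with values in $[0,1]$, equal to $1$ near $G$ and to $0$ on $\mathcal K'$. For small $t$, the function $f=(1-\chi_t)\psi$ belongs to the class considered, vanishes on $\mathcal K\cup\mathcal K'$, and has $\bar f>1/2$. With probability at least $3/4$, the algorithm gives the same output for $f$ and $-f$. This output cannot be within $1/2$ of both integrals. One of the two probabilities of error is thus at least $3/8$, a contradiction. ∎

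The second lower bound says that updating only a few entries between evaluations brings no gain. It is classical that of the order of $\epsilon^{-2}\log(1/\delta)$ evaluations are needed. The point is the additional factor $n^2$, which has to hold for adaptive algorithms as well.

**Proposition 7.** *For $0<\epsilon,\delta\le1/16$,*

$$s(G,\epsilon,\delta)\ge\frac{n^2\log(1/\delta)}{768\,\epsilon^2}.\tag{16}$$

*Proof.* Let $x_1,\dots,x_m$, where $m=n^2$, be the real parts of the entries of a matrix $X$. Under $\mu$, none of them has an atom. For a large integer $L$, consider the cells $(j/L,(j+1)/L)$ with $-L\le j<L$. For each coordinate $a$ and cell $j$, choose a smooth function $\psi_{aj}$ with values in $[0,1]$ and support in that cell. These can be chosen so that, outside a set of Haar measure $1/L$, one has $\sum_j\psi_{aj}(x_a)=1$ for all $a$.

Let $b=8\epsilon\le1/2$. Under a probability $\mathbb P_+$, let the labels $\xi_{aj}$ be independent. Each equals $\pm1$ with probability $(1\pm b)/2m$ and is zero otherwise. Define $\mathbb P_-$ by changing $b$ to $-b$. Consider the random integrand

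$$f(X)=\sin\Big(\frac\pi2\sum_{a,j}\xi_{aj}\,\psi_{aj}(x_a)\Big).\tag{17}$$

Outside the exceptional set, $\mathbb E_\pm f(X)=\pm\operatorname{Im}\zeta$, where $\zeta=(1-1/m+\mathrm ib/m)^m$. Since $m\ge9$, the modulus of $\zeta$ is at least $1/3$. Its argument $m\arctan(b/(m-1))$ lies in $[b,1]$. Hence $\operatorname{Im}\zeta\ge b/4=2\epsilon$.

The variables $f(X)$ and $f(X')$ are independent unless $X$ and $X'$ share a cell in some coordinate. The $\mu\otimes\mu$ measure of such pairs tends to zero as $L\to\infty$, and so does the variance of $\bar f$. For large $L$, it follows that $\mathbb P_\pm(\pm\bar f>\epsilon)\ge1-\delta$. The sign of the output of a successful algorithm therefore distinguishes $\mathbb P_+$ from $\mathbb P_-$, with both probabilities of error at most $2\delta$.

Suppose this algorithm uses at most $s$ operations. Draw the label $\xi_{aj}$ only when a value in cell $j$ is first written into coordinate $a$ of the array. The initial value $0$ belongs to no cell, so every evaluation of $f$ is determined by the labels already drawn. Each operation causes at most one label to be drawn. Thus the output is a function of the algorithm's random numbers and of a sequence of $s$ independent labels, the same function under both probabilities.

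The Kullback–Leibler divergence between the two laws of this sequence is

$$\Delta=\frac{sb}m\log\frac{1+b}{1-b}\le\frac{3sb^2}m.$$

By the Bretagnolle–Huber inequality [24, Theorem 2.2], every test has a probability of error of at least $e^{-\Delta}/4$ under one of the two laws. Therefore

$$\frac{192\,s\epsilon^2}{n^2}\ge\log\frac1{8\delta}\ge\frac14\log\frac1\delta,$$

which is (16). ∎

**Proposition 8.** *There are absolute constants $c,C>0$ such that, for $G=SO(n)$, $SU(n)$ or $Sp(n)$ with $n\ge3$, for $0<\epsilon,\delta\le1/16$ and for every $\eta>0$,*

$$c\Big(n^\omega+\frac{n^2}{\epsilon^2}\log\frac1\delta\Big)\ \le\ s(G,\epsilon,\delta)\ \le\ C_\eta\,n^{\omega+\eta}+C\,\frac{n^2}{\epsilon^2}\log\frac1\delta.\tag{18}$$

*Proof.* For $n\ge25$, Proposition 6 with $\theta=1/2$ has $k\ge n/48$. It gives a lower bound of order $n^\omega$. For smaller $n$, such a bound is contained in (16). Combining it with (16) proves the first inequality.

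For the second, generate $W_0$ with law $\mu$ as follows. Apply (10) with $p=n$ over the real, complex or quaternionic numbers, using conjugate transposes. In the first two cases, divide the first column of the result by its determinant. Determinants cost $C_\eta n^{\omega+\eta}$ operations [12, Chapter 16], and so does this whole stage.

Next, run the walk of Proposition 5 for $N$ steps. Hoeffding's inequality for Markov chains [25] states that, for a stationary chain whose transition operator has norm at most $\lambda<1$ on functions of mean zero, and for $|f|\le1$,

$$\mathbb P\Big(\Big|\frac1N\sum_{j=1}^Nf(W_j)-\bar f\Big|>\epsilon\Big)\le2\exp\Big(-\frac{1-\lambda}{1+\lambda}\,\frac{N\epsilon^2}2\Big).$$

It is enough to take $N=\lceil24800\,\epsilon^{-2}\log(2/\delta)\rceil$. Each step costs $O(n^2)$ operations. ∎

## 5. Generalisation to Riemannian submanifolds

Proposition 2 makes no use of a group structure. Let $\mathcal X$ be any submanifold of a Euclidean space, of positive dimension, and suppose $\nu_s$ is not singular with respect to its Riemannian volume. Then $\dim\nu_s\ge\dim\mathcal X$, and part (i) of that proposition shows that $S$ is the whole tangent space at $x$. By part (ii), the second fundamental form of $\mathcal X$ at $x$ has rank at most $2s$.

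This bound may be very weak. Consider the compact manifold

$$\mathcal X_\Lambda=\{Q\Lambda Q^T:Q\in O(n)\},$$

where $\Lambda$ is real and diagonal with entries $\lambda_i$. Matrices with a prescribed spectrum serve as test matrices, and the expense of generating them has prompted cheaper constructions with other distributions [26]. When the $\lambda_i$ are distinct, the second fundamental form at $\Lambda$ has the $n$ components $-2\sum_{j\ne i}A_{ij}B_{ij}/(\lambda_i-\lambda_j)$. Its rank is less than $n^2$. Proposition 9 shows that the third derivative supplies the missing information.

**Proposition 9.** *Let $n\ge10$, and let the largest multiplicity of an eigenvalue of $\Lambda$ be $n-k$, where $k\ge1$. Take $\mathcal X=\mathcal X_\Lambda$ in (2). If $\nu_s$ is not singular with respect to Riemannian volume, then*

$$s\ge\frac{\mathsf M(n,k,n)}{1250}.\tag{19}$$

*Conversely, for every $\eta>0$, the uniform law on $\mathcal X_\Lambda$ can be generated in at most $C_\eta n^\eta\,\mathsf M(n,k,n)$ operations.*

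*Proof.* Conjugation is linear, so the point $x$ of Proposition 2 may be taken to be $\Lambda$. The tangent space $S$ consists of the symmetric matrices $A$ such that $A_{ij}=0$ whenever $\lambda_i=\lambda_j$. There are two cases.

Assume first that $n-k\le n/5$. The indices can be divided into three sets of size at least $n/5$, without separating equal eigenvalues. Indeed, fill each of the first two sets until its size reaches $n/5$. Neither size reaches $2n/5$, so enough indices remain. The corresponding off-diagonal blocks of an element of $S$ are unrestricted, apart from symmetry.

Take $\rho(X)=\operatorname{tr}X^3-\operatorname{tr}\Lambda^3$. Let $A$, $B$ and $C$ be supported respectively on the blocks $(1,2)$, $(2,3)$ and $(3,1)$ and their transposes. Then

$$\rho'''(A,B,C)=6\operatorname{tr}(A_{12}B_{23}C_{31}).$$

By Proposition 2(iii), (M3) and (M1), it follows that $10s\ge\mathsf M(n,n,n)/125$. This implies (19).

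Assume now that $m=n-k>n/5$. After subtracting a multiple of the identity, write $\Lambda=\operatorname{diag}(0,\Lambda_1)$, where $\Lambda_1$ is invertible of size $k$. Every element of $\mathcal X_\Lambda$ has rank $k$. Hence the Schur complement

$$\rho(X)=X_{00}-X_{01}X_{11}^{-1}X_{10}$$

vanishes on $\mathcal X_\Lambda$ near $\Lambda$. Its second derivative at $\Lambda$ is

$$\rho''(A,B)=-A_{01}\Lambda_1^{-1}B_{01}^T-B_{01}\Lambda_1^{-1}A_{01}^T,$$

and the $m\times k$ blocks $A_{01},B_{01}$ are unrestricted on $S$. Put $r=\lfloor m/2\rfloor$, so that $r\ge n/15$. Let $A_{01}$ be supported on its first $r$ rows and $B_{01}$ on its last $r$ rows. The upper right $r\times r$ block of $\rho''$ is then the product $\langle r,k,r\rangle$, up to an invertible linear change of variables. Proposition 2(ii), (M3) and (M1) give $2s\ge\mathsf M(n,k,n)/225$, which implies (19).

For the converse, let $\lambda$ be an eigenvalue of largest multiplicity, and let $\Lambda'$ be the diagonal matrix of the other $k$ eigenvalues. Generate $Q\in\mathcal V(n,k)$ by (10) and return $\lambda I+Q(\Lambda'-\lambda I)Q^T$. The law of this matrix is invariant under conjugation, hence uniform. The stated cost follows from (M2) and $\mathsf M(k,n,k)\le\mathsf M(n,k,n)$. ∎

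## 6. Discussion

The comparison left aside in [5] can now be made. On the classical groups, $N$ independent samples cost $Nn^{\omega+o(1)}$ operations, and this cannot be improved. One path of the walk of 4.1 gives the same probability of error bound, up to a constant in the exponent, for $n^{\omega+o(1)}+O(Nn^2)$ operations. Giving up independence can therefore save a power of $n$ if and only if $\omega>2$. With conventional matrix products, the two counts are $O(Nn^3)$ and $O(n^3+Nn^2)$.

The saving depends on the choice of path. By 3.2, it is lost for exact Brownian increments under Hörmander's condition, and for the exponential scheme with $q$ of order $n^2$. The steps in 4.1 have only $O(n)$ random parameters, and yet their spectral gap does not depend on $n$.

The lower bounds involving $\omega$ concern exact real computation. They do not determine the bit complexity of generating a Haar matrix to a fixed number of digits. Nor can the range of smoothness in Proposition 6 be extended beyond $d/2$ in the present model. If derivatives up to some order greater than $d/2$ are bounded in $L^2(\mu)$, the integrands form a precompact set of continuous functions on $G$, by the Sobolev embedding theorem. A finitely supported law then integrates all of them to any given precision. An algorithm can sample that law in $O(n^2)$ operations from a sufficiently large table of constants.

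Two problems are left open. Proposition 4 is sharp when the number of orthonormal vectors may be chosen freely. For square matrices and a law of dimension of order $kn$, block diagonal matrices use $n^{1+o(1)}k^{\omega-1}$ nonlinear operations. This matches (9) when $k=n^{1-o(1)}$, but the optimal cost for intermediate $k$ is not determined here. It would also be interesting to extend Proposition 9 to singular laws, as Proposition 4 does for orthogonal matrices.
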